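# SIMULTANEOUS ESTIMATION OF SCALE ELASTICITIES IN ADDITIVE MODELS: EXACT LOWER BOUNDS UNDER NORMAL ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an additive model for log output, the scale elasticity is the sum of the derivatives of the $d$ components. We determine how accurately such a sum of $\nu$th derivatives can be estimated at many points at once. The errors are normal, the design density and variance function are known, continuous and positive on a cube, and the components have Hölder smoothness $\beta>\max(\nu,1/2)$. For fixed $d$ we find the exact minimax constant, at the rate $(\log n/n)^{(\beta-\nu)/(2\beta+1)}$, for the largest error over an arbitrary subset of an interior box. The constant for the observed design points in the box is smaller than that for the whole box if and only if $d>2\beta+1$. For a uniform design, constant variance and $d$ at most a small power of $n$, we also find the minimax rate at the observed points. It changes form when $d$ passes $\log n$.

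**Keywords:** Additive Models, Derivative Estimation, Exact Minimax Constant, Returns to Scale.

## 1. Introduction.

Consider $n$ independent observations from the model

$$Y=m(X)+\sigma(X)\epsilon,\qquad m(x)=\sum_{\alpha=1}^d f_\alpha(x_\alpha),\tag{1}$$

where $X$ has density $\varphi$ on $[0,1]^d$ and $\epsilon$ is standard normal. For an integer $\nu\ge0$ we wish to estimate

$$\theta(x)=\sum_{\alpha=1}^d f_\alpha^{(\nu)}(x_\alpha).\tag{2}$$

For $\nu=0$ this is the regression function. For $\nu=1$, with output and inputs in logarithms, it is the scale elasticity, and $\theta(x)>1$ means increasing returns at $x$.

Stone (1985) showed that additive models admit one dimensional rates, and Linton and Nielsen (1995) estimated the components by marginal integration. Severance-Lossin and Sperlich (1999) combined integration with local polynomials. They obtained a normal limit for each derivative at a fixed point and showed that, for $m$, the biases and variances of the components add. They then asked which farms in a Wisconsin sample have increasing returns. That question involves many points simultaneously, and a limit theorem at one point does not say how well it can be answered.

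For one regressor, the exact minimax constant for the largest error over an interval is due to Korostelev (1993) and Donoho (1994). Bertin (2004a) and Gaïffas (2007) treat random designs. Horowitz, Klemelä and Mammen (2006) and Gregory, Mammen and Wahl (2021) transfer univariate optimality results to a single additive component. To our recollection, Bertin (2004b) gives the constant for an additive function over a full cube in white noise, and we claim no novelty for the form of the constant on a full box. However, a sample of farms or an expansion path fills very little of a box.

We add three results, all for Hölder smoothness $\beta>\max(\nu,1/2)$. First, for fixed $d$ and known, continuous, positive $\varphi$ and $\sigma$, we find the exact constant for every set of points in an interior box. The regressors may be dependent. Second, we evaluate this constant for the observed points in the box, and find a transition at $d=2\beta+1$. Third, for a uniform design with constant variance, we let $d$ grow up to a small power of $n$, and find a transition in the rate at $d\asymp\log n$.

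The constant has the following explanation. A component can be made so hard to estimate that an error of order $(u\log n/n)^{(\beta-\nu)/(2\beta+1)}$ is unavoidable on a random fraction $n^{-u}$ of its axis. Errors of this kind add up at a point all of whose coordinates are unlucky. The evaluation set determines which exponents $u_1,\dots,u_d$ can occur together at one of its points. Similar constraints govern the generalized random energy model of Bolthausen and Kistler (2006).

Section 2 states the theorems and Section 3 describes the estimator. Section 4 draws the consequences for returns to scale, and Section 5 concludes. All proofs are in the Appendix.

## 2. The Minimax Risk.

Let $p=\lceil\beta\rceil-1$ and $[f]=\sup_{s\ne t}|f^{(p)}(s)-f^{(p)}(t)|/|s-t|^{\beta-p}$. For positive $L_0,\dots,L_d$, let $\mathcal F$ consist of the additive functions with $[f_\alpha]\le L_\alpha$ and $\|f_\alpha\|_\infty\le L_0$. The minimax risk on a set $A$ is

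$$R_n(A)=\inf_{\hat\theta}\sup_{m\in\mathcal F}E\sup_{x\in A}|\hat\theta(x)-\theta(x)|.$$

The infimum is over all estimators, additive or not. The expectation includes the design. Put

$$\kappa=\frac1{2\beta+1},\qquad \rho=\frac{\beta-\nu}{2\beta+1},\qquad r_n=\Big(\frac{\log n}{n}\Big)^{\rho},\qquad D=[\delta,1-\delta]^d.$$

The difficulty of component $\alpha$ at $t$ is measured by

$$w_\alpha(t)=\omega L_\alpha^{1-2\rho}\Big(\frac{2}{I_\alpha(t)}\Big)^{\rho},\qquad I_\alpha(x_\alpha)=\int\frac{\varphi(x)}{\sigma^2(x)}\prod_{\gamma\neq\alpha}dx_\gamma .$$

Here $\omega=\sup\{g^{(\nu)}(0): g:\mathbb R\to\mathbb R,\ [g]\le1,\ \|g\|_2\le1\}$ is the optimal recovery constant of Donoho (1994).

Divide each axis into $N=\lceil n^\kappa\rceil$ equal intervals, called *cells*. For nonempty $S\subset\{1,\dots,d\}$, an *$S$-cell* is a subset of the cube obtained by prescribing the cell of $x_\alpha$ for every $\alpha\in S$. If $S$ contains all coordinates we speak of a *full cell*. For $u\in[0,\infty)^d$ write $u(S)=\sum_{\alpha\in S}u_\alpha$.

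A finitely supported probability measure $\mu$ is *$u$-spread* if, for every $S$, it gives each $S$-cell mass at most $n^{-u(S)}$. This is a version of the notion in Talagrand (2010). Define

$$\Gamma_n(A)=\sup\Big\{\min_{x\in\operatorname{supp}\mu}\sum_{\alpha=1}^d w_\alpha(x_\alpha)u_\alpha^\rho:\ u\ge0,\ \mu\text{ is a $u$-spread measure on }A\Big\}.\tag{3}$$

**THEOREM 1.** *Assume (A1)–(A3) of the Appendix: normal errors, known continuous positive $\varphi$ and $\sigma$, fixed $d$, and $\beta>\max(\nu,1/2)$. Then, uniformly over nonempty nonrandom sets $A\subset D$,*

$$R_n(A)=\{\Gamma_n(A)+o(1)\}\,r_n .$$

The set may depend on $n$ and need have no regularity. If it meets only $n^{o(1)}$ full cells, then $\Gamma_n(A)\to0$ and the theorem says only that $R_n(A)=o(r_n)$.

The design enters through $1/I_\alpha$. By the Cauchy–Schwarz inequality this is at most the variance factor $\int\sigma^2\varphi_{-\alpha}^2/\varphi$ of Severance-Lossin and Sperlich, where $\varphi_{-\alpha}$ is the density of the other regressors. That gain is familiar from Fan, Härdle and Mammen (1998). What is new in (3) is the way the components combine.

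Next let $\mathcal X_n=\{X_1,\dots,X_n\}$, and let $\bar w_\alpha$ be the maximum of $w_\alpha$ on $[\delta,1-\delta]$. A supremum over the empty set is zero.

**THEOREM 2.** *Under the assumptions of Theorem 1, $R_n(D)/r_n\to\kappa^\rho\sum_\alpha\bar w_\alpha$, while*

$$\frac{R_n(\mathcal X_n\cap D)}{r_n}\to\Gamma_{\rm obs}=\max\Big\{\sum_{\alpha=1}^d\bar w_\alpha u_\alpha^\rho:\ 0\le u_\alpha\le\kappa,\ \sum_{\alpha=1}^du_\alpha\le1\Big\}.\tag{4}$$

*The two limits agree if and only if $d\le2\beta+1$.*

Above the threshold the maximizer is $u_\alpha=\min\{\kappa,\lambda\bar w_\alpha^{1/(1-\rho)}\}$, with $\lambda$ chosen so that $\sum u_\alpha=1$. With equal weights $\bar w$, the constant is $\bar w\kappa^\rho d$ up to the threshold and $\bar w d^{1-\rho}$ beyond it. When $d$ grows, this difference affects the rate.

**THEOREM 3.** *Assume normal errors as in (A1), $\varphi\equiv1$, $\sigma\equiv1$, $L_1=\dots=L_d=L$ and $\beta>\max(\nu,1/2)$. Put $c_0=\kappa\min(1,2\beta-1)/4$. For large $n$, uniformly in $1\le d\le n^{c_0}$,*

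$$R_n(\mathcal X_n)\asymp n^{-\rho}\min\big\{d^{1-\rho}(\log n)^\rho,\ (d\log n)^{1/2}\big\}.$$

*In the same range, $R_n([0,1]^d)\ge c\,d\,r_n$, and $R_n(\{x\})\ge c\,d^{1-\rho}n^{-\rho}$ for every nonrandom $x\in D$, with $c>0$ independent of $n$, $d$ and $x$.*

The two terms in the minimum cross at $d=\log n$. If $d^{1-2\rho}/\log n\to\infty$ within this range, estimation at all $n$ observed points is easier than estimation at one point named in advance. The components can be chosen so that their biases align at a given point, whereas at random points the biases largely cancel.

## 3. The Estimator and Its Bandwidths.

The upper bounds in Theorems 1 and 2 use an integration estimator with an additive pilot. As in Horowitz, Klemelä and Mammen (2006), the pilot is undersmoothed and then smoothed again. The construction depends on a small $\eta>0$, and its constant exceeds the optimal one by $O(\eta^\rho)$.

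Let $V_\alpha$ be the space of functions of $x_\alpha$ that are polynomials of degree at most $p$ on each cell. Let $\tilde m$ be the least squares fit in $V=V_1+\dots+V_d$ with weights $\sigma^{-2}(X_i)$. With the kernel $K$ of Lemma 1, set

$$\hat\theta(x)=\sum_{\alpha=1}^d\int\frac1{h_\alpha^{\nu+1}}K\Big(\frac{z_\alpha-x_\alpha}{h_\alpha}\Big)\tilde m(z)\,dz-(d-1)1\{\nu=0\}\int\tilde m(z)\,dz.\tag{5}$$

The bandwidths are chosen separately on a bounded number of pieces of $A$. Partition $D$ into finitely many boxes on which each $I_\alpha$ varies by a factor of at most $1+\eta$. Within each box, keep one representative point of $A$ from every full cell that contains any.

For a finite set $B$, let $N_S(B)$ be the number of $S$-cells meeting $B$, and let $M_S(B)$ be the largest number of its points in one $S$-cell. Call $B$ *balanced* if

$$N_S(B)M_S(B)\le n^\eta|B|\quad\text{for all }S.$$

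Lemma 2 splits the representatives in each box into a bounded number of balanced sets. Assign each $x\in A$ to the set $B$ that contains its representative.

Fix a point $x^B\in B$, and let $u^*$ maximize $F(u)=\sum_\alpha w_\alpha(x^B_\alpha)u_\alpha^\rho$ over

$$P_B=\Big\{u\ge0:\ u(S)\le\frac{\log N_S(B)}{\log n}+\eta\ \text{ for all }S\Big\}.$$

At the points assigned to $B$ use

$$h_\alpha=\Big\{\frac{2u^*_\alpha\log n}{nI_\alpha(x^B_\alpha)L_\alpha^2}\Big\}^{\kappa}.\tag{6}$$

Thus the bandwidth for one input depends on the other inputs and on where $\theta$ is wanted.

## 4. Application to Returns to Scale.

Scaling all inputs by a common factor moves the log inputs along a line with direction $(1,\dots,1)$. Holding some inputs or input ratios fixed gives other affine subspaces.

**COROLLARY 1.** *Under the assumptions of Theorem 1, let $H$ be a fixed affine subspace meeting the interior of $D$. Let $r(S)$ be the dimension of its projection on the coordinates in $S$. Then*

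$$\frac{R_n(H\cap D)}{r_n}\to\max_{x\in H\cap D}\ \max\Big\{\sum_\alpha w_\alpha(x_\alpha)u_\alpha^\rho:\ u\ge0,\ u(S)\le\kappa\, r(S)\text{ for all }S\Big\}.$$

*For a line with direction $(1,\dots,1)$ the limit is $\kappa^\rho\max_{x\in H\cap D}\{\sum_\alpha w_\alpha(x_\alpha)^{1/(1-\rho)}\}^{1-\rho}$.*

Along an expansion path the components therefore combine in the $\ell^{1/(1-\rho)}$ norm, which lies strictly between their Euclidean norm and their sum. With constant equal weights, a given accuracy on the box asymptotically requires $d$ times as many observations as on the path.

Now suppose that each observed farm in $D$ is to be labelled as having increasing or decreasing returns. Say that a rule *fails at margin $c$* if it mislabels some such farm with $|\theta(X_i)-1|\ge c\,r_n$.

**COROLLARY 2.** *Under the assumptions of Theorem 1, let $\nu=1$ and $L_0>1$. If $c>\Gamma_{\rm obs}$, some rule has failure probability tending to zero uniformly over $\mathcal F$. If $0<c<\Gamma_{\rm obs}$, every rule has maximal failure probability at least $1/2-o(1)$.*

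## 5. Conclusion.

Under (A1)–(A3), formula (3) is the limit to which simultaneous estimation of an additive function or its scale elasticity can be improved, at the scale $r_n$, on interior sets. The lower bound remains valid if $\varphi$ and $\sigma$ are unknown. The estimator, however, uses $\beta$, the $L_\alpha$, $\sigma$ and the $I_\alpha$, and we have not studied adaptation to them. For growing $d$ we have found the rate for a uniform design, but not the constant.

## A. Appendix.

Theorems 1 and 2 and the corollaries use the following conditions.

- A1: *The pairs $(X_i,\epsilon_i)$ are i.i.d., and $\epsilon_i$ is standard normal and independent of $X_i$.*
- A2: *The functions $\varphi$ and $\sigma$ are known, continuous and strictly positive on $[0,1]^d$.*
- A3: *The quantities $d$, $\nu$, $\beta>\max(\nu,1/2)$, $L_0,\dots,L_d$ and $\delta\in(0,1/2)$ are fixed.*

We fix $\eta\in(0,1/4)$, let $n\to\infty$, and then let $\eta\to0$. Constants $c,C$ and $o(1)$ terms may depend on $\eta$, but the constant in $O(\eta^\rho)$ does not. None of them depends on $A$ or $m$. Write

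$$Q_ng=\frac1n\sum_{i=1}^n\frac{g(X_i)}{\sigma^2(X_i)},\qquad\|g\|_n^2=Q_ng^2,$$

and let $\Phi$ be the standard normal distribution function.

We use the matrix Chernoff bound (Tropp 2012, Theorem 1.1) in the following form. Suppose that every $v$ in a $k$-dimensional function space satisfies $\|v\|_\infty^2\le B_0Ev(X)^2$, and let $0<\tau\le1$. Then, except with probability $2k\exp\{-n\tau^2/(3B_0)\}$, all $v$ in the space satisfy

$$\Big|\frac1n\sum_iv(X_i)^2-Ev(X)^2\Big|\le\tau Ev(X)^2.\tag{7}$$

The first lemma is the duality used by Donoho (1994), with compact supports.

**Lemma 1.** *We have $0<\omega<\infty$, and the following objects exist.*

*(i) A compactly supported $g$ with $[g]\le1$, $\|g\|_2\le1$ and $g^{(\nu)}(0)\ge(1-\eta)\omega$.*

*(ii) A smooth $K$ supported in some $[-R,R]$ and a number $b\ge0$ with $b+\|K\|_2\le(1+\eta)\omega$, such that $|\int Kf-f^{(\nu)}(0)|\le b[f]$ for all $f$ on $[-R,R]$ with $[f]<\infty$.*

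Proof: For $R\ge1$ define $\omega_R\ge\omega$ in the same way as $\omega$, using functions on $[-R,R]$. A function admissible for $\omega_R$ has derivatives up to order $p$ bounded independently of $R$. This follows from Taylor's formula and the equivalence of norms on polynomials over a unit interval. Hence $\omega_R<\infty$, and clearly $\omega>0$.

Multiply such a function by $\chi(\cdot/R)$, where $0\le\chi\le1$ is smooth, supported in $(-1,1)$ and equal to one near zero. The product has $L_2$ norm at most one, and by Leibniz' rule its seminorm is at most $1+O(R^{-(\beta-p)})$. This proves (i) and shows that $\omega_R\to\omega$.

On the pairs $(f,f)$, the functional $f^{(\nu)}(0)$ is bounded by the seminorm $(f,k)\mapsto\omega_R\max([f],\|k\|_2)$. By the Hahn–Banach theorem it extends, with the same bound, to a functional $\Lambda(f)+\int Kk$ on all pairs with $k\in L_2[-R,R]$. Thus $|\Lambda(f)|\le b[f]$ with $b+\|K\|_2\le\omega_R$.

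Finally, approximate $K$ in $L_2$ by a smooth function supported in $[-R,R]$ with the same moments up to order $p$. Subtracting the Taylor polynomial of $f$ shows that $b$ increases by an arbitrarily small amount. ∎

The next lemma is a variant of the partitions of Alon, Newman, Shen, Tardos and Vereshchagin (2007).

**Lemma 2.** *A set of at most $N^d$ points can be partitioned into at most $C$ balanced sets.*

Proof: Suppose that $N_S(B)M_S(B)>n^\eta|B|$. Let $B'$ consist of the points whose $S$-cell contains more than $n^{-\eta/2}M_S(B)$ points of $B$, and let $B''=B\setminus B'$. Then

$$N_S(B')\le n^{\eta/2}|B|/M_S(B)<n^{-\eta/2}N_S(B),\qquad M_S(B'')\le n^{-\eta/2}M_S(B).$$

Both parts are nonempty. No $N_S$ or $M_S$ increases on passing to a subset, so $\prod_SN_SM_S$ falls by a factor of at least $n^{\eta/2}$ in both parts. This product lies between $1$ and $N^{d2^{d+1}}$. Repeated splitting therefore stops at a bounded depth. ∎

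**Lemma 3.** *Fix the design. Let $m_0+\sum_js_jg_j\in\mathcal F$ for all signs $s_j$, and let $\theta_j$ be the function (2) belonging to $g_j$. Suppose that*

$$\big(nQ_n(g_jg_k)\big)_{j,k}\preceq\operatorname{diag}(a_j^2),\qquad a_j>0.$$

*Let the $s_j$ be uniform random signs and the $e_j$ Bernoulli variables with means $2\Phi(-a_j)$, all independent. Then the responses can be generated so that they do not change when the signs with $e_j=1$ are reversed. Under this prior, every estimator and every $A$ satisfy*

$$E\sup_A|\hat\theta-\theta|\ge E\sup_A|\theta^e|,\qquad\theta^e=\sum_je_js_j\theta_j.$$

Proof: The densities of $N(a_j,1)$ and $N(-a_j,1)$ have a common part, their minimum, of mass $2\Phi(-a_j)$. Draw $Z_j$ from the normalized common part if $e_j=1$, and otherwise from the normalized remainder of $N(s_ja_j,1)$. Given $s$, the $Z_j$ are independent $N(s_ja_j,1)$.

Let $G$ have entries $G_{ij}=g_j(X_i)/\{a_j\sigma(X_i)\}$. Its operator norm is at most one. Add independent $N(0,I-GG')$ noise to $GZ$. Given $s$, the result has the law of the vector $\{Y_i-m_0(X_i)\}/\sigma(X_i)$, and its construction does not use the signs with $e_j=1$.

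Reversing those signs preserves the joint law and replaces $\theta$ by $\theta-2\theta^e$. The triangle inequality gives the bound. ∎

We call $g_j$ *erased* if $e_j=1$. For a function $a$ of one coordinate, put $|a|_*=N^{-1}\sum_J\sup_J|a|$, the sum being over the cells $J$.

**Lemma 4.** *There is an event $\Omega_n$, determined by the design and of probability $1-O(n^{-2})$, on which the following hold.*

*(a) $\|v\|_n^2=(1+o(1))\int v^2\varphi/\sigma^2$ uniformly over $v\in V$.*

*(b) Every $S$-cell contains at most $C(nN^{-|S|}+\log n)$ design points.*

*(c) If $a$ and $a'$ are functions of two different single coordinates, then $Q_n|a|\le C|a|_*$ and $Q_n|aa'|\le C|a|_*|a'|_*$.*

Proof: Centered additive components are orthogonal under Lebesgue measure, so $\|v\|_\infty^2\le CN\|v\|_2^2$ on $V$. Apply (7) to the functions $v/\sigma$ with $\tau=1/\log n$ to obtain (a). Bernstein's inequality and a union bound give (b). Since $\beta>1/2$, we have $\log n=o(nN^{-2})$. Thus (c) follows from (b) with $|S|=1$ and $|S|=2$. ∎

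**Proof of Theorem 1:** We work conditionally on a design in $\Omega_n$, and all bounds are uniform over such designs. If a measure is $u$-spread, then $u_\alpha\le\log N/\log n$. Hence $\Gamma_n$ is bounded. We prove

I. $R_n(A)/r_n\ge\Gamma_n(A)-O(\eta^\rho)-o(1)$,

II. $R_n(A)/r_n\le\Gamma_n(A)+O(\eta^\rho)+o(1)$.

**I.** Let $\mu$ be a $u$-spread measure on $A$ and put $T=\{\alpha:u_\alpha\ge\eta\}$. The other coordinates contribute $O(\eta^\rho)$ to (3), so we may assume that $T$ is nonempty.

Let $q=\lceil\log^2n\rceil$. On each axis $\alpha\in T$, number the cells and retain those in one residue class modulo $q$. Let $E_0$ be the set of points whose coordinates in $T$ all lie in retained cells. The classes can be chosen so that $\mu(E_0)\ge q^{-d}$. Then $\mu'=\mu(\cdot\mid E_0)$ satisfies

$$\mu'(\text{any $S$-cell})\le(\log n)^Cn^{-u(S)},\qquad\emptyset\ne S\subset T.\tag{8}$$

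For every retained cell meeting $[\delta,1-\delta]$, with center $t_j$, define a bump

$$g_{\alpha j}(x)=L_\alpha h_{\alpha j}^\beta\,g\Big(\frac{x_\alpha-t_j}{h_{\alpha j}}\Big),\qquad h_{\alpha j}=\Big\{\frac{2(1-2\eta)u_\alpha\log n}{nI_\alpha(t_j)L_\alpha^2}\Big\}^\kappa,$$

with $g$ from Lemma 1. All widths are of order $h=(\log n/n)^\kappa$, and $1/N\ll h\ll q/N$.

The supports on one axis are at least $q/(2N)$ apart, while the $p$th derivatives are $O(h^{\beta-p})$. The Hölder condition therefore holds between different supports as well as within each. Hence every signed sum of the bumps lies in $\mathcal F$ for large $n$.

Lemma 4(a), applied to indicators of cells, and a Riemann sum give

$$nQ_ng_{\alpha j}^2\le\{2(1-2\eta)+o(1)\}u_\alpha\log n.$$

Distinct bumps on the same axis are orthogonal. For bumps on different axes, Lemma 4(c) gives $n|Q_n(g_{\alpha j}g_{\gamma k})|\le Cnh^{2\beta+2}=Ch\log n$. The off-diagonal entries in a row thus have absolute sum $O(Nq^{-1}h\log n)=o(\log n)$. So Lemma 3 applies with $m_0=0$ and with $a_\alpha^2=2(1-\eta)u_\alpha\log n$ for all bumps on axis $\alpha$.

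Call a bump *selected* if it is erased and its sign is positive. Selections are independent, and for large $n$ their probabilities satisfy

$$\pi_\alpha=\Phi(-a_\alpha)\ge c(\log n)^{-1/2}n^{-(1-\eta)u_\alpha}\ge n^{\eta^2/2}n^{-u_\alpha}.$$

Let $W$ be the $\mu'$-mass of the points whose bumps are selected on every axis in $T$. Then $EW=\prod_{\alpha\in T}\pi_\alpha$. Classify pairs of points by the set $S\subset T$ of axes on which they share a cell. By (8),

$$\frac{\operatorname{Var}W}{(EW)^2}\le\sum_{\emptyset\ne S\subset T}\frac{(\log n)^Cn^{-u(S)}}{\prod_{\alpha\in S}\pi_\alpha}\le2^d(\log n)^Cn^{-\eta^2/2}\to0 .$$

With probability tending to one, some $x\in\operatorname{supp}\mu'$ therefore has all its bumps selected. Its coordinates in $T$ are within $1/N=o(h)$ of the centers of these bumps, and $g^{(\nu)}$ is continuous. Consequently

$$\theta^e(x)\ge r_n\Big\{\sum_{\alpha=1}^dw_\alpha(x_\alpha)u_\alpha^\rho-O(\eta^\rho)-o(1)\Big\}.\tag{9}$$

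The prior does not depend on the design. Averaging the bound of Lemma 3 over $\Omega_n$ and taking the supremum over $(\mu,u)$ proves I.

**II.** Off $\Omega_n$ put $\hat\theta=0$. This contributes $O(n^{-2})$ to the risk, because $\theta$ is uniformly bounded over $\mathcal F$. On $\Omega_n$ use (5) and (6). Fix a balanced piece $B$ and abbreviate $w_\alpha=w_\alpha(x^B_\alpha)$.

*The allocation $u^*$.* For $u\in P_B$ put $u'_\alpha=(u_\alpha-2\eta)_+$. If $u'(S)>0$, then by balance

$$u'(S)\le u(S)-2\eta\le\frac{\log\{|B|/M_S(B)\}}{\log n}.$$

So the uniform measure on $B$ is $u'$-spread, and

$$F(u^*)\le\Gamma_n(A)+O(\eta^\rho).\tag{10}$$

The set $P_B$ contains a strictly positive vector and $t^\rho$ has infinite slope at zero, so $u^*$ is strictly positive. The first order condition is

$$\sum_\alpha w_\alpha(u_\alpha^*)^{\rho}\,\frac{u_\alpha}{u^*_\alpha}\le F(u^*),\qquad u\in P_B.\tag{11}$$

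Taking for $u$ a unit vector multiplied by $\eta$ shows that $u^*_\alpha\ge c$. All bandwidths are therefore of order $h=(\log n/n)^\kappa$. Note that $h^{\beta-\nu}=r_n$ and $Nh\to\infty$.

*The weights.* Let $k(z)=h_\alpha^{-\nu-1}K\{(z_\alpha-t)/h_\alpha\}$, with $t\in[\delta/2,1-\delta/2]$. Define $\ell\in V$ by $Q_n(\ell v)=\int kv$ for all $v\in V$. Then

$$\int k\tilde m=Q_n(\ell m)+\zeta_\alpha(t),\qquad\zeta_\alpha(t)=\frac1n\sum_i\frac{\ell(X_i)\epsilon_i}{\sigma(X_i)} .$$

Define $\ell_0\in V_\alpha$ by the same identity for $v\in V_\alpha$ only. It vanishes outside the cells that meet the support of $k$. Lemma 4(a), the Cauchy–Schwarz inequality and the equivalence of norms on each cell give

$$\|\ell_0\|_n^2\le(1+o(1))\frac{\|K\|_2^2}{I_\alpha(t)h_\alpha^{2\nu+1}},\qquad|\ell_0|_*\le C\|\ell_0\|_1\le Ch^{1/2}\|\ell_0\|_2\le Ch^{-\nu}.\tag{12}$$

Write $v\in V$ as $v_\alpha+\sum_{\gamma\ne\alpha}v_\gamma$ with $\int v_\gamma=0$ for $\gamma\ne\alpha$. For these $\gamma$ we have $\int kv_\gamma=0$ and $|v_\gamma|_*\le C\|v\|_n$. By Lemma 4(c),

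$$|Q_n\{(\ell-\ell_0)v\}|=\Big|\sum_{\gamma\ne\alpha}Q_n(\ell_0v_\gamma)\Big|\le Ch^{-\nu}\|v\|_n .$$

It follows that

$$\|\ell-\ell_0\|_n\le Ch^{-\nu},\qquad Q_n|\ell|\le Ch^{-\nu}.\tag{13}$$

*The bias.* Cellwise Taylor expansion gives $v\in V$ with $\|m-v\|_\infty\le CN^{-\beta}$. By (13),

$$\Big|Q_n(\ell m)-\int km\Big|\le CN^{-\beta}h^{-\nu}=o(r_n).$$

Lemma 1(ii) implies that $\int K=1\{\nu=0\}$. It also shows that (5), with $m$ in place of $\tilde m$, is within $b\sum_\alpha L_\alpha h_\alpha^{\beta-\nu}$ of $\theta(x)$. For $\nu=0$, the additional term $\int\tilde m$ has bias $O(N^{-\beta})$ and standard deviation $O(n^{-1/2})$, both $o(r_n)$.

*The noise.* Put $s_\alpha^2=\|K\|_2^2/\{nI_\alpha(x_\alpha^B)h_\alpha^{2\nu+1}\}$. By (6),

$$L_\alpha h_\alpha^{\beta-\nu}=\frac{w_\alpha(u^*_\alpha)^\rho r_n}{\omega},\qquad s_\alpha=\frac{\|K\|_2L_\alpha h_\alpha^{\beta-\nu}}{(2u_\alpha^*\log n)^{1/2}}.\tag{14}$$

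Let $\bar t$ be the center of the cell containing $t$. The derivative $\zeta_\alpha'(t)$ is centered normal with standard deviation at most $Cn^{-1/2}\|\partial_tk\|_2\le Cs_\alpha/h$. Integrate it over a cell, apply Minkowski's inequality with exponent $\log n$, and take the maximum over at most $N$ cells. This gives

$$\Big(E\sup_{\delta\le t\le1-\delta}|\zeta_\alpha(t)-\zeta_\alpha(\bar t)|^2\Big)^{1/2}\le\frac{Cs_\alpha(\log n)^{1/2}}{Nh}=o(r_n).\tag{15}$$

For $x$ assigned to $B$, put $\xi_\alpha=\zeta_\alpha(\bar x_\alpha)/s_\alpha$. These variables are jointly normal. By (12), (13) and Lemma 4(c), their variances are at most $1+\eta+o(1)$ and their covariances are $O(h^{1/2})$. For large $n$ their covariance matrix is therefore at most $(1+2\eta)I$. Define

$$u_\alpha(x)=\frac{\xi_\alpha^2}{2(1+2\eta)\log n}.$$

The sum of these quantities over $S$ depends only on the $S$-cell of $x$, for which there are $N_S(B)$ possibilities. Also $P(\chi_d^2>2y)\le C(1+y)^de^{-y}$. Take $y=\log N_S(B)+\eta\log n$ and use a union bound. Except with probability $O(n^{-\eta/2})$, we obtain $u(x)\in P_B$ for every $x$ assigned to $B$.

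*The total error.* On this event, (14) bounds the error at $x$ by

$$\frac{r_n}{\omega}\sum_\alpha w_\alpha(u^*_\alpha)^\rho\Big\{b+(1+\eta)\|K\|_2\Big(\frac{u_\alpha(x)}{u_\alpha^*}\Big)^{1/2}\Big\},$$

apart from a remainder whose supremum has root mean square $o(r_n)$. By $\sqrt y\le(1+y)/2$, (11) and Lemma 1(ii), this expression is at most $(1+\eta)^2F(u^*)r_n$.

There are boundedly many pieces. Hence, by (10), with probability tending to one uniformly over $\mathcal F$,

$$\sup_A|\hat\theta-\theta|\le r_n\{\Gamma_n(A)+O(\eta^\rho)\}.\tag{16}$$

By (14), (15) and the usual bound for a maximum of $O(N)$ normal variables, the left side has root mean square $O(r_n)$. The exceptional event thus contributes $o(r_n)$ to the risk, which proves II. ∎

Part II was conditional on the design. It therefore also applies to sets $A$ that depend on the design.

**Proof of Corollary 1:** The set $H\cap D$ meets $O(N^{r(S)})$ $S$-cells. A $u$-spread measure on it must therefore have $u(S)\le\kappa r(S)+o(1)$. This bounds $\limsup\Gamma_n(H\cap D)$ by the stated maximum.

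Conversely, let $x$ and $u$ attain that maximum. Take normalized volume, relative to $H$, on a small neighborhood of $x$ in $H\cap D$. Move the mass in each full cell to one point of the neighborhood in that cell. Each $S$-cell then has mass $O(N^{-r(S)})$, so the measure is $(1-\eta)u$-spread for large $n$. Shrink the neighborhood, let $\eta\to0$ and apply Theorem 1.

For the line, $r(S)=1$ for all $S$, and Hölder's inequality evaluates the maximum. ∎

**Proof of Theorem 2:** The statement for $D$ is Corollary 1 with $H=\mathbb R^d$.

A measure on at most $n$ points gives mass at least $1/n$ to some full cell. If it is $u$-spread, then $\sum u_\alpha\le1$, in addition to $u_\alpha\le\kappa+o(1)$. Hence $\Gamma_n(\mathcal X_n\cap D)\le\Gamma_{\rm obs}+o(1)$ for every design, and part II gives the upper bound.

For the lower bound, let $u$ attain (4). Fix a box in $D$ with nonempty interior on which $w_\alpha\ge\bar w_\alpha-\eta$ for all $\alpha$. Use the prior of part I, retaining the cells whose numbers are divisible by $q$. This prior does not depend on the design.

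With probability tending to one, at least $cnq^{-d}$ design points lie in both $E_0$ and the box. Let $\mu'$ be uniform on them. By Lemma 4(b), it gives every $S$-cell mass at most $Cq^d(N^{-|S|}+n^{-1}\log n)$. Since $u(S)\le\min(\kappa|S|,1)$, this implies (8). Now (9) and Lemma 3 give the lower bound.

The two limits agree exactly when $(\kappa,\dots,\kappa)$ is feasible in (4), that is, when $d\le2\beta+1$. ∎

**Proof of Corollary 2:** For $c>\Gamma_{\rm obs}$, label by the sign of $\hat\theta-1$ and use (16) with small $\eta$.

For $c<\Gamma_{\rm obs}$, use the prior of the preceding proof with $m_0(x)=x_1$. This is allowed because $\beta>1$ and $L_0>1$. Consider the event that some $x\in\operatorname{supp}\mu'$ has all its bumps erased and of equal sign. It has probability tending to one, and it is invariant under reversal of the erased signs.

At such a point $\theta(x)-1=\theta^e(x)$. By (9), its absolute value exceeds $cr_n$ if $\eta$ is small and $n$ is large. Reversal changes the correct label but leaves the data unchanged. So the rule fails in at least one of two equally likely configurations. ∎

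**Proof of Theorem 3:** Here constants do not depend on $d$. With $d_0=\min(d,\log n)$, the asserted rate is $(dd_0)^{1/2}\{\log n/(nd_0)\}^\rho$.

*Upper bound.* Put $J=\lceil(nd_0/\log n)^\kappa\rceil$ and $h=1/J$. Let $V$ now be the space of additive splines of degree $p$ with simple knots at the multiples of $h$. Let $\hat\theta$ be the function (2) belonging to the least squares fit in $V$.

Let $\Delta_\alpha$ be $f_\alpha$ minus its univariate $L_2$ projection on the splines. For equal spacing this projection is bounded in the supremum norm, uniformly in $J$ (de Boor 1976). There is also a spline whose $j$th derivative is within $Ch^{\beta-j}$ of $f_\alpha^{(j)}$ for all $j\le p$ (Schumaker 2007, Chapter 6). These two facts and Markov's polynomial inequality give

$$\|\Delta_\alpha^{(j)}\|_\infty\le Ch^{\beta-j},\qquad0\le j\le p .$$

Each $\Delta_\alpha$ has mean zero. So $\Delta=\sum_\alpha\Delta_\alpha$ is orthogonal to $V$, and $\|\Delta\|_2^2\le Cdh^{2\beta}$.

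On $V$ we have $\|v\|_\infty^2\le CdJ\|v\|_2^2$, and evaluation of (2) at a point is a functional with squared norm at most $Cdh^{-2\nu-1}$. By (7), the empirical Gram matrix of an orthonormal basis has its eigenvalues in $[1/2,3/2]$, except with probability $O(n^{-3})$. On the exceptional event put $\hat\theta=0$, at a cost of $O(dn^{-3})$. Otherwise the error has three parts.

First, the fit of the errors $\epsilon_i$ is conditionally normal at each $X_i$, with variance at most $Cd/(nh^{2\nu+1})$. Its expected maximum is at most

$$C\Big(\frac{d\log n}{nh^{2\nu+1}}\Big)^{1/2}\le C(dd_0)^{1/2}h^{\beta-\nu}.$$

Second, the empirical inner products of $\Delta$ with the basis have mean zero. Their expected sum of squares is at most $C(dJ/n)\,dh^{2\beta}$. The fit of $\Delta$ therefore contributes at most $C\{d/(nh^{2\nu+1})\}^{1/2}dh^{\beta-1/2}$ to the expected maximum. This is negligible because $dh^{\beta-1/2}\to0$.

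Third, the approximation error $\sum_\alpha\Delta_\alpha^{(\nu)}(X_{i\alpha})$ is a sum of $d$ independent terms bounded by $Ch^{\beta-\nu}$. For $d\le\log n$ this bound suffices. The mean of each term is zero if $\nu=0$, and otherwise equals $\Delta_\alpha^{(\nu-1)}(1)-\Delta_\alpha^{(\nu-1)}(0)=O(h^{\beta-\nu+1})$. Hoeffding's inequality therefore bounds the expected maximum by $C\{(d\log n)^{1/2}+dh\}h^{\beta-\nu}$. Since $dh\to0$, this suffices for $d>\log n$.

*Lower bounds.* Fix a smooth nonzero $g$ with compact support in $(0,1)$ and $\int g=0$. Scale it so that $\|g\|_2\le1/2$ and every signed sum of its integer translates has seminorm at most $L$. For $1\le a^2\le\log n$, put $J=\lceil(n/a^2)^\kappa\rceil$ and $h=1/J$, and take the bumps

$$h^\beta g(Jx_\alpha-j),\qquad0\le j<J,\quad 1\le\alpha\le d.$$

They are orthogonal, with squared norms at most $a^2/(4n)$. By (7), with probability tending to one, Lemma 3 applies with every $a_j=a$.

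For $\mathcal X_n$, let $d_1=\min(d,\lfloor c_1\log n\rfloor)$ and $a^2=c_1\log n/d_1$, with a small constant $c_1>0$. Put $n_1=\lfloor n^{\kappa/4}\rfloor$. Except with probability at most $dn_1^2/J\to0$, no two of the first $n_1$ design points share an interval $[j/J,(j+1)/J)$ on any axis.

Given such interval labels, the values $h^{\nu-\beta}\theta^e(X_i)$, $i\le n_1$, are independent. Each is a sum of $d$ independent copies of $e\,s\,g^{(\nu)}(U)$, where $U$ is uniform and $e,s$ are as in Lemma 3.

Split the $d$ terms into $d_1$ blocks, each of size at least $d/(2d_1)$. Each block sum exceeds $c(d/d_1)^{1/2}$ with probability at least $c\exp(-a^2)$, where $c$ does not depend on $c_1$. If $d=d_1$, this follows from $\Phi(-a)\ge c\exp(-a^2)$. If $d>d_1$, then $a^2\le2$, so the terms are bounded and symmetric with variance bounded below, and the Paley–Zygmund inequality applies to the squared block sum.

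The whole sum therefore exceeds $c(dd_1)^{1/2}$ with probability at least $\{c\exp(-a^2)\}^{d_1}\ge n^{-Cc_1}$. For small $c_1$ this is at least $1/n_1$. So, with probability at least $1-\exp(-1)-o(1)$,

$$\max_i|\theta^e(X_i)|\ge c(dd_1)^{1/2}h^{\beta-\nu}.$$

Since $d_1\asymp d_0$, Lemma 3 gives the required bound.

For the cube, take $a^2=\kappa\log n$. Then $J\Phi(-a)\ge n^{\kappa/3}$ for large $n$. With probability tending to one, every axis has an erased bump with positive sign. In that case $\sup|\theta^e|\ge dh^{\beta-\nu}\|g^{(\nu)}\|_\infty\ge c\,d\,r_n$, and Lemma 3 applies again.

For a fixed $x\in D$, translate $g$ so that $g^{(\nu)}(0)\ne0$, and put $h=(nd)^{-\kappa}$. Compare $m=0$ with $m(z)=\sum_\alpha h^\beta g\{(z_\alpha-x_\alpha)/h\}$. The Kullback–Leibler divergence is $ndh^{2\beta+1}\|g\|_2^2/2\le1/8$, while the values of $\theta(x)$ differ by $c\,d^{1-\rho}n^{-\rho}$. Le Cam's two point inequality completes the proof. ∎
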